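\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{{\rm E}}
\newcommand{\TT}{\top}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\mb}{\bar m}

\title{Optimal PCA for high-dimensional heteroscedastic data\\ with arbitrary signal and noise covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) of high-dimensional heteroscedastic data is well understood when the signal has low rank and the noise is white within each sample. This paper removes both assumptions. We consider Gaussian samples with an arbitrary signal covariance, an arbitrary noise covariance and unknown noise levels that vary across samples. We find the exact asymptotic minimax performance for estimating the leading principal axis, with or without an eigengap, and with the noise covariance either known or entirely unknown. In each case the answer is the root of one scalar equation. It is attained by generalized eigenvectors of weighted sample covariance matrices, with weights learned from the data, and a matching converse holds for all estimators. When the noise covariance is unknown, homoscedastic data allow no nontrivial guarantee at any sample size, whereas heteroscedastic data allow any desired accuracy with a number of samples proportional to the dimension. Hence, although heteroscedasticity degrades ordinary PCA, it can take the place of a noise model.
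\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) looks for the directions in which data carry the most signal. This paper determines how well the best such direction can be found from high-dimensional samples of unequal quality, when no structure is assumed for either the signal or the noise.

Suppose that the samples $y_1,\dots,y_n\in\bR^d$ share a signal covariance $C$ and that the noise in $y_i$ has covariance $v_i\Sigma$. The noise levels $v_i$ describe heteroscedasticity across samples, and $\Sigma$ describes the variances and correlations within a sample. A nonzero vector $f\in\bR^d$ produces scores $f^\TT y_i$ whose signal-to-noise ratio at unit noise level is
\begin{equation}\label{eq:R}
R(f)=\frac{f^\TT Cf}{f^\TT\Sigma f}.
\end{equation}
The leading principal axis $f_1$ maximizes $R$. For $\Sigma=I$ it is the top eigenvector of $C$, and $R(f)$ is the signal variance explained by $f$. For general $\Sigma$ it is the first axis of noise-adjusted PCA~\cite{green}. We ask for the largest value of $R$ that an estimator can guarantee when $n$ and $d$ grow proportionally.

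\subsection{Heteroscedastic data beyond the spiked model}

Hong, Balzano and Fessler~\cite{hbf} analyzed ordinary PCA for $\Sigma=I$ and $C$ of fixed rank. They asked whether heteroscedasticity can be beneficial, and showed that for this method it cannot: at a given average noise variance, equal noise levels are best.

Both of their structural assumptions are restrictive. Signals such as spectra and images often have many weak components and no clear eigengap. Instruments often produce correlated noise, and when $n$ is comparable to $d$ its covariance cannot be estimated consistently, even from samples of pure noise. If $\Sigma$ is unknown, a direction of large variance need not contain any signal at all. The only remaining difference between signal and noise is then that one of them scales with $v_i$.

\subsection{Contributions of this paper}

This paper gives the exact asymptotic minimax value of~\eqref{eq:R} over all pairs $(C,\Sigma)$ whose largest generalized eigenvalue is $\mu$ and whose other generalized eigenvalues are at most $\kappa$. Taking $\kappa=0$ gives a rank one signal, and taking $\kappa=\mu$ removes every restriction on rank and eigengap. We treat both known and unknown $\Sigma$. The two answers differ by a minimization over one scalar, which is the entire cost of not knowing the noise covariance. The exact minimax angle to $f_1$ follows as a corollary.

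The optimal estimator is not given the noise levels, $\mu$, $\kappa$ or any samples of pure noise. Its analysis rests on the following observation. The weights can be tuned so that an arbitrary signal spectrum enters the relevant equations only through one weighted average, and it then behaves at least as well as a flat spectrum at that average. The converse uses an explicit least favorable prior. Under this prior $\Sigma$ has at most one eigenvalue different from one, so an unknown rank one perturbation of white noise is as harmful as a completely unknown covariance.

\subsection{Relationship to previous works}

For low-rank signals in white noise, Hong, Yang, Fessler and Balzano~\cite{hyfb} found the optimal sample weights, and Behne and Reeves~\cite{br} proved that the resulting weighted PCA is Bayes optimal in the rank one Gaussian model. These results give the value in our theorems when $\kappa=0$ and $\Sigma$ is known. Leeb and Romanov~\cite{lr} study whitening by a known or consistently estimable $\Sigma$. Zhang and Mondelli~\cite{zm} obtain the fundamental limits for a rank one signal with known row and column noise covariances. The methods of~\cite{lk,landa,zcw} handle unknown variances, but they rely on noise that is uncorrelated across coordinates and on a signal of low rank.

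An arbitrary unknown $\Sigma$ has been treated with the help of additional samples of pure noise. Nadakuditi and Silverstein~\cite{ns} found the eigenvalue threshold for the resulting spiked $F$-matrix, Johnstone and Onatski~\cite{jo} studied testing below it, and Gavish, Leeb and Romanov~\cite{glr} found the eigenvector angles and the optimal shrinkage. That threshold is a limiting case of ours; see Section~\ref{sct:special}. When $\kappa=0$, our generalized eigenproblem is also closely related to the spectral method for phase retrieval with random orthogonal matrices analyzed in~\cite{dudeja}.

The idea that changing variances can identify a model comes from econometrics~\cite{rigobon} and blind source separation~\cite{pc}; see~\cite{bi} for recent sample complexity bounds. For identically distributed samples with a general covariance, \cite{by,lp} give asymptotic formulas for ordinary PCA, and~\cite{rw} bounds its excess risk up to constants. We are not aware of an earlier exact minimax result for heteroscedastic samples that allows either a signal of full rank or an arbitrary unknown noise covariance.

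The proofs use Gordon's comparison inequality~\cite{gordon}, in the manner of~\cite{toh}, and the standard resolvent equations for matrices with a variance profile~\cite{hln}. The bound in Lemma~\ref{lem:upper} has the form of Lehner's formula~\cite{lehner}, here with weights of both signs.

\subsection{Organization of the paper}

Section~\ref{sct:result} gives the model, the estimator and the main results. Section~\ref{sct:impact} examines how the optimal performance depends on the parameters. Sections~\ref{sct:proof1} and~\ref{sct:proof2} contain the proofs, and Section~\ref{sct:discussion} describes limitations and open questions.

\section{Main results}\label{sct:result}

\subsection{Model for heteroscedastic data}

We observe independent vectors
\begin{equation}\label{eq:model}
y_i\sim\mathcal N(0,\,C+v_i\Sigma),\qquad i\in\{1,\dots,n\},
\end{equation}
in $\bR^d$, where $C\succeq0$ and $\Sigma\succ0$. Throughout the paper:
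\begin{itemize}
\item[] $n/d\to c\in(0,\infty)$, and we write $\gamma=1/c$;
\item[] the noise levels $v_i$ are deterministic and lie in a fixed compact subset of $(0,\infty)$;
\item[] the empirical distribution of $v_1,\dots,v_n$ converges weakly to a distribution $\nu$.
\end{itemize}
Let $\mu_1\ge\dots\ge\mu_d\ge0$ be the eigenvalues of $\Sigma^{-1}C$, so that $\mu_1=\max_fR(f)$. For fixed $\mu>0$ and $\kappa\in[0,\mu]$, define
\[
\cP(\mu,\kappa)=\{(C,\Sigma):\ \mu_1=\mu,\ \mu_2\le\kappa\}.
\]
The eigenvectors of $C$ and $\Sigma$ and the condition number of $\Sigma$ are unrestricted. In \emph{Case K} the estimator knows $\Sigma$. In \emph{Case U} it does not.

\subsection{Expressions for the optimal performance}

For $x,\kappa\in[0,\mu]$, let
\begin{align}
\Psi(x,\kappa)&=(\mu-x)(\mu-\kappa)\int\frac{d\nu(v)}{(x+v)(\kappa+v)}&&\text{in Case K},\label{eq:PsiK}\\
\Psi(x,\kappa)&=(\mu-x)(\mu-\kappa)\min_{s\in\bR}\int\frac{\{1-s(\mu+v)\}^2}{(x+v)(\kappa+v)}\,d\nu(v)&&\text{in Case U}.\label{eq:PsiU}
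\end{align}
The function $\Psi$ is continuous. It vanishes identically in Case U if $\nu$ is a point mass, and otherwise it is strictly decreasing in each argument on $[0,\mu)^2$. If $c\Psi(0,0)>1$, define $\rho(\kappa)$ as the unique root $x\in(0,\mu)$ of
\begin{equation}\label{eq:rho}
c\,\Psi\{x,\min(x,\kappa)\}=1.
\end{equation}
If $c\Psi(0,0)\le1$, set $\rho(\kappa)=0$. Write $\rho_0=\rho(\mu)$. The function $\rho$ is continuous and nonincreasing, and
\begin{equation}\label{eq:cases}
\kappa<\rho_0\ \Leftrightarrow\ c\Psi(\kappa,\kappa)>1\ \Leftrightarrow\ \rho(\kappa)>\kappa,
\qquad\text{while}\qquad \rho(\kappa)=\rho_0\ \text{ for }\kappa\ge\rho_0.
\end{equation}
The next two theorems show that $\rho(\kappa)$ is the minimax signal-to-noise ratio. Both hold in Case K and in Case U.

\begin{theorem}[Attainable performance]\label{thm:upper}
The estimator $\hat f$ of Section~\ref{sct:estimator}, which uses only the samples (and $\Sigma$ in Case K), satisfies
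\[
\inf_{(C,\Sigma)\in\cP(\mu,\kappa)}\Pr\{R(\hat f)\ge\rho(\kappa)-\epsilon\}\to1
\]
for every $\mu>0$, $\kappa\in[0,\mu]$ and $\epsilon>0$.
\end{theorem}

\begin{theorem}[Fundamental limit]\label{thm:lower}
Every sequence of estimators $\tilde f$, possibly randomized and possibly depending on $\mu$, $\kappa$ and $v_1,\dots,v_n$, satisfies
\[
\inf_{(C,\Sigma)\in\cP(\mu,\kappa)}\Pr\{R(\tilde f)\ge\rho(\kappa)+\epsilon\}\to0
\]
for every $\epsilon>0$.
\end{theorem}

When there is an eigengap, recovery of the axis itself can be measured by the square cosine $(f^\TT\Sigma f_1)^2/\{(f^\TT\Sigma f)(f_1^\TT\Sigma f_1)\}$. For $\Sigma=I$ this is the subspace recovery of~\cite{hbf}.

\begin{corollary}[Recovery of the principal axis]\label{cor:angle}
Let $\kappa<\mu$. Theorems~\ref{thm:upper} and~\ref{thm:lower} remain true with the square cosine in place of $R$ and
\[
\max\left\{0,\frac{\rho(\kappa)-\kappa}{\mu-\kappa}\right\}
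\]
in place of $\rho(\kappa)$. In particular, positive recovery can be guaranteed if and only if $c\Psi(\kappa,\kappa)>1$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:angle}]
Expanding $f$ in generalized eigenvectors shows that the square cosine is at least $\{R(f)-\kappa\}/(\mu-\kappa)$, with equality if $\mu_2=\dots=\mu_d=\kappa$. Apply Theorem~\ref{thm:upper}, and Proposition~\ref{prop:flat} of Section~\ref{sct:proof2}.
\end{proof}

\subsection{An optimal estimator}\label{sct:estimator}

An \emph{eigenbasis} of a pair $(A,B)$ of symmetric matrices with $B\succ0$ is a $B$-orthonormal basis of solutions of $Af=\xi Bf$. Set aside a uniformly random validation set $V$ of $\lceil\sqrt n\rceil$ indices, and let $T$ contain the others.

\begin{enumerate}
\item \emph{Estimate the noise levels.} For $i\in\{1,\dots,n\}$, let
\[
\hat v_i=\frac1d\,y_i^\TT\Sigma^{-1}y_i\quad\text{in Case K},\qquad
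\hat v_i=y_i^\TT\Big(\sum_{j\in T\setminus\{i\}}y_jy_j^\TT\Big)^{-1}y_i\quad\text{in Case U}.
\]
If an inverse does not exist, return any nonzero vector.
\item \emph{Form weighted sample covariances.} With $q=\lceil\log n\rceil$, let
\[
\hat S_x=\frac1{|T|}\sum_{i\in T}\frac{y_iy_i^\TT}{x+\hat v_i-\min_{j\in T}\hat v_j},\qquad x\in\{1/q,2/q,\dots,q\}.
\]
\item \emph{Collect candidates.} For all grid points $x,x'$, compute an eigenbasis of $(\hat S_x-\hat S_{x'},\Sigma)$ in Case K, or of $(\hat S_{x'},\hat S_x)$ in Case U. Every vector in these bases is a candidate.
\item \emph{Validate.} Return the candidate $\hat f$ that maximizes $\sum_{i\in V}(f^\TT y_i)^2/(f^\TT\Sigma f)$ in Case K, or that minimizes $\sum_{i\in V}\hat v_i(f^\TT y_i)^2/\sum_{i\in V}(f^\TT y_i)^2$ in Case U.
\end{enumerate}
The procedure needs $O(\log^4n)$ eigendecompositions. In Case U, it looks for a direction whose energy is unusually concentrated on the cleaner samples.

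\subsection{Spiked models as special cases}\label{sct:special}

In Case K with $\nu=\delta_{\sigma^2}$, solving~\eqref{eq:rho} yields
\[
\frac{\rho(0)}{\mu}=\max\left(0,\frac{c-\sigma^4/\mu^2}{c+\sigma^2/\mu}\right),\qquad
\rho_0=\max\left(0,\frac{\mu+\sigma^2}{1+c^{-1/2}}-\sigma^2\right).
\]
The first expression is the classical recovery of PCA~\cite{paul}. The second is the explained signal variance that can be guaranteed for every signal covariance of norm $\mu$. For general $\nu$ and $\kappa=0$, Case K gives the recovery of optimally weighted PCA~\cite{br,hyfb}.

In Case U with $\kappa=0$, the condition of Corollary~\ref{cor:angle} holds if and only if $c>1$ and
\begin{equation}\label{eq:threshold}
\mu\left\{\sqrt{(c-1)\Var_\nu(1/v)}-\bE_\nu(1/v)\right\}>1.
\end{equation}
Suppose that $d/\gamma_1$ samples have noise level one and $d/\gamma_2$ samples have a second noise level, where $\gamma_2<1$. As the second level tends to infinity, \eqref{eq:threshold} becomes $\mu>(\gamma_2+\sqrt{\gamma_1+\gamma_2-\gamma_1\gamma_2})/(1-\gamma_2)$. This is the $F$-matrix threshold of~\cite{glr,ns}.

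\subsection{Importance of heteroscedasticity}

Theorem~2 of~\cite{hbf} states that homoscedastic noise is best for ordinary PCA. For the optimal estimator the comparison is reversed, whatever the rank of the signal.

\begin{corollary}[Homoscedastic noise is least favorable]\label{cor:hetero}
Fix $c$, $\mu$ and $\kappa$. In both cases, homoscedastic noise minimizes $\rho(\kappa)$ among all $\nu$ with a given mean. In Case U, homoscedastic noise gives $\rho(\kappa)=0$ for every $c$, whereas every other $\nu$ gives $\rho(\kappa)\to\mu$ as $c\to\infty$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:hetero}]
The integrand in~\eqref{eq:PsiK} is convex in $v$, so Jensen's inequality settles Case K. The minimum in~\eqref{eq:PsiU} is zero if $\nu$ is a point mass and is positive otherwise.
\end{proof}

\section{Impact of parameters}\label{sct:impact}

\subsection{Impact of not knowing the noise covariance}

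Without an eigengap, \eqref{eq:rho} gives, as $c\to\infty$,
\[
\mu-\rho_0\sim\big[c\,\bE_\nu\{(\mu+v)^{-2}\}\big]^{-1/2}\ \text{ in Case K},\qquad
\mu-\rho_0\sim\big[c\Var_\nu\{(\mu+v)^{-1}\}\big]^{-1/2}\ \text{ in Case U},
\]
provided in Case U that $\nu$ is not a point mass. Not knowing $\Sigma$ replaces a second moment by a variance. The cost is small when a small fraction of very clean samples carries most of the information.

The following table evaluates~\eqref{eq:rho} for two settings from~\cite{hbf}, with $c=10$, $\mu=1$ and average noise level one.
\begin{center}
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{Case K}&\multicolumn{2}{c}{Case U}\\
Noise levels&$\rho(0)$&$\rho_0$&$\rho(0)$&$\rho_0$\\\hline
All equal to $1$&$0.818$&$0.519$&$0$&$0$\\
$99\%$ at $1.01$ and $1\%$ at $0.01$&$0.936$&$0.530$&$0.591$&$0.117$
\end{tabular}
\end{center}
For a rank one signal in white noise, ordinary PCA attains $0.818$ and $0.817$ in these settings~\cite{hbf}. The few clean samples that it fails to exploit are enough to guarantee $0.591$ under every noise covariance.

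\subsection{Impact of adding data}

The quantity $c\Psi$ is linear in the measure $c\nu$ in Case K, and it is a minimum of nonnegative linear functions of $c\nu$ in Case U. Adding samples therefore never lowers $\rho(\kappa)$, in contrast to the behavior of ordinary PCA found in~\cite{hbf}. In Case U it is superadditive: two large homoscedastic datasets with different noise levels are each useless alone, yet informative together.

\section{Proof of Theorem~\ref{thm:upper}}\label{sct:proof1}

The proof has six parts. Section~\ref{sct:change} rewrites~\eqref{eq:rho} and proves a scalar inequality. Sections~\ref{sct:gordon} and~\ref{sct:resolvent} bound weighted sample covariances and show when the bound is attained. Section~\ref{sct:convert} turns the bound into information about $R$, Section~\ref{sct:tune} chooses the weights, and Section~\ref{sct:adapt} shows that they can be learned.

We say that an event holds whp if its probability tends to one. The letter $L$ denotes positive constants that may change from line to line. They never depend on $n$ or on the small parameters $\delta$ and $t$ below. It suffices to treat an arbitrary sequence of pairs in $\cP(\mu,\kappa)$. The estimator and~\eqref{eq:R} are unaffected by an invertible linear change of coordinates, so we take
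\[
\Sigma=I,\qquad C=\diag(\mu_1,\dots,\mu_d).
\]
We may assume $\rho_0>0$, since otherwise $\rho\equiv0$ and there is nothing to prove.

\subsection{Perform a change of variables}\label{sct:change}

Fix a level $k\in[0,\rho_0)$, write $\av{\cdot}$ for integration against $\nu$, and set
\[
\tau=\frac{\mu+v}{k+v}>1,\qquad r(x)=\frac{x-k}{\mu-k},\qquad \chi_x=\frac{x+v}{k+v}=1+r(x)(\tau-1).
\]
For $x\in[k,\mu)$, substituting $b=(x-k)/(\mu-x)$ and $\lambda=1-s(\mu-k)$ gives
\begin{equation}\label{eq:Psib}
\Psi(x,k)=\min_\lambda\av{\frac{(\lambda\tau-1)^2}{1+b\tau}},
\end{equation}
where $\lambda=1$ in Case K and $\lambda$ ranges over $\bR$ in Case U. In Case U we get $\Psi(k,k)=1-\av\tau^2/\av{\tau^2}$, so $\rho_0>0$ implies that $c>1$ and that $\nu$ is not a point mass.

For $(\lambda,b)$ with $1+b\tau>0$ on the support of $\nu$, define
\begin{equation}\label{eq:Gamma}
p=\frac{\lambda\tau-1}{1+b\tau},\qquad \Gamma(x)=\gamma-r(x)\av{(\tau-1)p}-\av{p^2\chi_x}.
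\end{equation}
Let $b_*>0$ correspond to $x=\rho(k)$, and let $\lambda_*$ be the minimizer in~\eqref{eq:Psib}. In Case U, $\lambda_*=\av{\tau/(1+b_*\tau)}/\av{\tau^2/(1+b_*\tau)}\in(0,1)$. Let $p_*$ and $\Gamma_*$ be given by~\eqref{eq:Gamma} at $(\lambda_*,b_*)$. Equation~\eqref{eq:rho} says that $\av{(\lambda_*\tau-1)p_*}=\gamma$, and in Case U optimality of $\lambda_*$ gives $\av{\tau p_*}=0$. Since also $\chi_{\rho(k)}=[1-r\{\rho(k)\}](1+b_*\tau)$, we obtain
\begin{equation}\label{eq:star}
\av{(\tau-1)p_*}=\gamma,\qquad \av{p_*^2}<\gamma,\qquad \Gamma_*\{\rho(k)\}=0,\qquad\text{and in Case U}\quad\av{p_*}=-\gamma.
\end{equation}

\begin{lemma}\label{lem:scalar}
Suppose that $\lambda=1$ in Case K, or that $\av p=-\gamma$ in Case U.
\begin{enumerate}
\item[a)] If $\av{(\tau-1)p}\le\gamma$, then $b\ge b_*$.
\item[b)] If $b\ge b_*$, then $\Gamma(x)>0$ for all $x\in[0,\rho(k))$.
\end{enumerate}
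\end{lemma}

\begin{proof}
In Case K, $p$ is positive and strictly decreasing in $b$, so~\eqref{eq:star} gives a). If $b\ge b_*$, then $0<p\le p_*$ and hence $\Gamma\{\rho(k)\}\ge0$. Part b) follows because $\Gamma$ is strictly decreasing.

In Case U, let $\phi=\tau/(1+b\tau)$. It is strictly increasing in $\tau$, and $\partial_b\phi=-\phi^2$. Since $1+p=(\lambda+b)\phi$, the condition $\av p=-\gamma$ means that $1+p=(1-\gamma)\phi/\av\phi$. We use Chebyshev's association inequality: reweighting a distribution by an increasing function of $\tau$ raises the mean of any increasing function of $\tau$, strictly so if both functions are strictly increasing. It shows that
\[
\av{(\tau-1)p}=\gamma-\av\tau+(1-\gamma)\av{\tau\phi}/\av\phi
\]
is strictly decreasing in $b$, which gives a). Next,
\[
\Gamma(x)=-\av{p(1+p)\chi_x}=\av{(1+p)\chi_x}\{1-J(b,x)\},\qquad
J(b,x)=\frac{(1-\gamma)\av{\phi^2\chi_x}}{\av\phi\av{\phi\chi_x}}.
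\]
For $x'>x\ge0$ the ratio $\chi_{x'}/\chi_x$ is strictly increasing in $\tau$, so $J$ is strictly increasing in $x$. For $x\ge k$ the function $\chi_x$ is nondecreasing in $\tau$, so
\[
\partial_b\log J=-2\frac{\av{\phi^3\chi_x}}{\av{\phi^2\chi_x}}+\frac{\av{\phi^2\chi_x}}{\av{\phi\chi_x}}+\frac{\av{\phi^2}}{\av\phi}\le0.
\]
Thus $J(b,x)<J\{b,\rho(k)\}\le J\{b_*,\rho(k)\}=1$ for $b\ge b_*$ and $x<\rho(k)$.
\end{proof}

\subsection{Bound weighted sample covariances}\label{sct:gordon}

The matrix $Y=(y_1,\dots,y_n)$ has independent Gaussian entries with variances bounded above and below. Hence $\|Y\|/\sqrt n$ has bounded moments and is at most $L$ outside an event of exponentially small probability. If $c>1$, then also $YY^\TT/n\succeq I/L$ outside such an event. Indeed, $\Pr(\|Y^\TT f\|\le2\epsilon\sqrt n)\le(L\epsilon)^n$ for each unit vector $f$, and for small $\epsilon$ this can be summed over an $(\epsilon/L)$-net of size $(3L/\epsilon)^d$.

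Let $\omega_1,\dots,\omega_n$ be bounded deterministic weights of either sign, and let $M=n^{-1}\sum_i\omega_iy_iy_i^\TT$. For a deterministic $g\in(0,\infty)^d$, define
\begin{equation}\label{eq:g}
\alpha=\frac1n\sum_{l=1}^dg_l,\qquad \mb=\frac{\sum_lg_l\mu_l}{\sum_lg_l},\qquad \Delta_i=\alpha(\mb+v_i),\qquad
\ell_g(x)=\frac1n\sum_{i=1}^n\frac{\omega_i(x+v_i)}{1-\omega_i\Delta_i}.
\end{equation}
Call $g$ \emph{admissible} if the numbers $g_l$, $1/g_l$ and $1-\omega_i\Delta_i$ all exceed a positive constant for large $n$. Note that $\ell_g$ is affine in $x$.

\begin{lemma}\label{lem:upper}
If $g$ is admissible, then uniformly over unit vectors $f$,
\[
f^\TT Mf\le\sum_{l=1}^d\frac{f_l^2}{g_l}+\ell_g\{R(f)\}+o_P(1),
\]
where $f_l$ is the $l$th coordinate of $f$.
\end{lemma}

\begin{proof}
We use Gordon's inequality~\cite{gordon} in the following form. Let $X$ and $X'$ be centered continuous Gaussian processes indexed by pairs $(\sigma,\sigma')$ in a product of compact sets. Suppose that each covariance of $X$ is at least the corresponding covariance of $X'$, with equality whenever the two indices have the same first component. Then $\max_\sigma\min_{\sigma'}(X+\psi)$ is stochastically no larger than $\max_\sigma\min_{\sigma'}(X'+\psi)$ for every continuous deterministic $\psi$.

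Write $Y^\TT f=W_1C^{1/2}f+\diag(v_i)^{1/2}W_2f$ with independent standard Gaussian $n\times d$ matrices $W_1,W_2$. Let $s_i=1$ if $\omega_i\ge0$ and $s_i=-1$ otherwise, and split $a\in\bR^n$ into $a_+$ and $a_-$ accordingly. Put
\[
P_1=(|\omega_i|^{1/2}a_i)_i,\qquad P_2=(|\omega_iv_i|^{1/2}a_i)_i,\qquad Q_1=C^{1/2}f,\qquad Q_2=f.
\]
Then
\[
f^\TT Mf=\max_{a_+}\min_{a_-}\Big\{\frac2{\sqrt n}\sum_{j=1}^2P_j^\TT W_jQ_j-\sum_is_ia_i^2\Big\},
\]
and whp this remains true for all unit $f$ when $a_\pm$ are restricted to balls of a large fixed radius. With independent standard Gaussians $\zeta_j\in\bR$, $h_j\in\bR^n$ and $h_j'\in\bR^d$, set
\[
X=\sum_j\big(P_j^\TT W_jQ_j+\zeta_j\|P_j\|\|Q_j\|\big),\qquad
X'=\sum_j\big(\|Q_j\|\,h_j^\TT P_j+\|P_j\|\,h_j'^{\TT}Q_j\big).
\]
At indices $(f,a)$ and $(\tilde f,\tilde a)$, their covariances differ by
\[
\sum_j\big(\|P_j\|\|\tilde P_j\|-P_j^\TT\tilde P_j\big)\big(\|Q_j\|\|\tilde Q_j\|-Q_j^\TT\tilde Q_j\big)\ge0,
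\]
which vanishes if $f=\tilde f$. Gordon's inequality thus applies with $\sigma=(f,a_+)$ and $\sigma'=a_-$, with the claimed bound subtracted as part of $\psi$. The terms in $\zeta_j$ contribute $O_P(n^{-1/2})$. It remains to prove the claimed bound for $\max_{a_+}\min_{a_-}(2X'/\sqrt n-\sum_is_ia_i^2)$.

Let $\alpha_1=\alpha\mb+\epsilon$ and $\alpha_2=\alpha$ for a small $\epsilon>0$, and use
\[
\frac2{\sqrt n}\|P_j\|\,h_j'^{\TT}Q_j\le\alpha_j\|P_j\|^2+\frac{(h_j'^{\TT}Q_j)^2}{n\alpha_j}.
\]
By the law of large numbers, the vectors $\diag(g)^{1/2}C^{1/2}h_1'/\sqrt{n\alpha_1}$ and $\diag(g)^{1/2}h_2'/\sqrt{n\alpha_2}$ have a Gram matrix of norm at most $1+o_P(1)$. The last terms therefore sum over $j$ to at most $\sum_lf_l^2/g_l+o_P(1)$. What remains is
\[
\sum_i\Big[2|\omega_i|^{1/2}a_iu_i-s_i\{1-\omega_i(\Delta_i+\epsilon)\}a_i^2\Big],\qquad
u_i=\frac{\sqrt{R(f)}\,h_{1i}+\sqrt{v_i}\,h_{2i}}{\sqrt n}.
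\]
This is concave in $a_+$ and convex in $a_-$, and whp its saddle point lies in the balls for all $f$. Its saddle value is $\sum_i\omega_iu_i^2/\{1-\omega_i(\Delta_i+\epsilon)\}$. Expanding $u_i^2$ gives three sums that do not involve $f$, so this value is $\ell_g\{R(f)\}+O(\epsilon)+o_P(1)$ uniformly in $f$. Let $\epsilon\to0$.
\end{proof}

\subsection{Obtain an admissible vector from the resolvent}\label{sct:resolvent}

\begin{lemma}\label{lem:resolvent}
Let $z$ be bounded and deterministic, and suppose that $N=zI-M\succeq(\delta/2)I$ whp for a fixed $\delta>0$. Then there is an admissible $g$ with $\min_lg_l\ge1/L$ such that, with $K(x)=z-\ell_g(x)$,
\begin{equation}\label{eq:dyson}
\max_l\Big|\frac1{g_l}-K(\mu_l)\Big|\to0,\qquad \alpha K(\mb)\to\gamma,\qquad \frac{\tr(CN^{-1})}{\tr N^{-1}}=\mb+o_P(1).
\end{equation}
If the hypotheses hold uniformly in a parameter on which $z$ and the weights depend continuously, then $g$ can be chosen continuous in that parameter, and the conclusions hold uniformly.
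\end{lemma}

\begin{proof}
Fix $\zeta>0$, and let $G=(N+\mathrm i\zeta I)^{-1}$ and $\pi_i=\omega_iy_i^\TT Gy_i/n$. Gaussian integration by parts in $y_i$ yields
\begin{equation}\label{eq:stein}
\bE(y_iy_i^\TT G)=(C+v_iI)\Big[\bE\{(1+\pi_i)G\}+\frac{\omega_i}n\bE(Gy_iy_i^\TT G)\Big].
\end{equation}
By the Gaussian Poincar\'e inequality, all $G_{ll}$ and $\pi_i$ have variance $O(1/n)$. Multiplying the trace of~\eqref{eq:stein} by $\omega_i/n$ therefore gives
\begin{equation}\label{eq:rel1}
\Big\{1-\frac{\omega_i}n\sum_l(\mu_l+v_i)\bE G_{ll}\Big\}(1+\bE\pi_i)=1+o(1).
\end{equation}
Now multiply~\eqref{eq:stein} by $\omega_i/n$ and sum over $i$. The last terms contribute a matrix of norm $O(1/n)$. Since $(z+\mathrm i\zeta)G-MG=I$, we get
\begin{equation}\label{eq:rel2}
\Big\{z+\mathrm i\zeta-\frac1n\sum_i\omega_i(\mu_l+v_i)(1+\bE\pi_i)\Big\}\bE G_{ll}=1+o(1).
\end{equation}
The errors are uniform in $i$, $l$ and the parameter.

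Let $\zeta\to0$ so slowly that these errors and variances still vanish, and that the complement of the event $\{N\succeq(\delta/2)I,\ \|Y\|\le L\sqrt n\}$ contributes $o(1)$ to $\bE G_{ll}$ and $\bE\pi_i$. On this event, $\|G-N^{-1}\|\le4\zeta/\delta^2$ and $I/L\preceq N^{-1}\preceq(2/\delta)I$. Hence $\bE G_{ll}$ and $\bE\pi_i$ are bounded and have vanishing imaginary parts.

Define $g_l=\operatorname{Re}\bE G_{ll}$, so that $1/L\le g_l\le3/\delta$. If $\omega_i<0$, then $1-\omega_i\Delta_i\ge1$. If $\omega_i\ge0$, then $\operatorname{Re}\bE\pi_i\ge-o(1)$, and~\eqref{eq:rel1} bounds $1-\omega_i\Delta_i$ below by a positive constant. Thus $g$ is admissible. Substituting~\eqref{eq:rel1} into~\eqref{eq:rel2} gives $g_lK(\mu_l)=1+o(1)$, which is the first claim. Summing over $l$ gives the second, because $K$ is affine. The third follows from the variance bound for $G_{ll}$.
\end{proof}

\subsection{Relate the quadratic form to the signal-to-noise ratio}\label{sct:convert}

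Let $S_x=n^{-1}\sum_iy_iy_i^\TT/(x+v_i)$. From now on, for $\lambda\in[0,1]$ and $k$ in a compact subset of $[0,\rho_0)$, take
\begin{equation}\label{eq:N}
\omega_i=\frac\lambda{k+v_i}-\frac1{\mu+v_i},\qquad N=zI+S_\mu-\lambda S_k.
\end{equation}
Suppose that $g$ is admissible, that $z$, $\lambda$, $k$ and $\alpha$ converge, and that
\begin{equation}\label{eq:matched}
\mb-k\to0,\qquad \alpha K(k)\to\gamma,
\end{equation}
where again $K=z-\ell_g$. We use the same letters for the limits and put $b=1/\alpha-\lambda$.

The first condition in~\eqref{eq:matched} removes the signal spectrum from the problem. It gives $\omega_i\Delta_i=\alpha\{\lambda-1/\tau(v_i)\}+o(1)$, and
\[
1-\alpha(\lambda-1/\tau)=\frac{\alpha(1+b\tau)}\tau,\qquad \frac{\alpha(\lambda-1/\tau)}{1-\alpha(\lambda-1/\tau)}=p.
\]
Admissibility thus implies that $1+b\tau>0$ on the support of $\nu$, and that $\alpha\ell_g(x)\to\av{p\chi_x}$. Together with the second condition, this yields
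\begin{equation}\label{eq:Klimit}
\alpha z=\gamma+\av p,\qquad \alpha K(x)\to\gamma-r(x)\av{(\tau-1)p}.
\end{equation}

\begin{lemma}\label{lem:key}
In this setting, suppose that $b\ge0$ and $\alpha\le L$. There is $t_0>0$ such that, if $|t|\le t_0$ and $1/g_l\le K(\mu_l)+t^2+o(1)$ uniformly in $l$, then uniformly over unit vectors $f$,
\begin{equation}\label{eq:key}
\alpha f^\TT Nf\ge t\,\Gamma\{R(f)\}-Lt^2-o_P(1).
\end{equation}
The constant $t_0$ depends only on an upper bound for $\tau$.
\end{lemma}

\begin{proof}
Since $b\ge0$, we have $|p|\le\tau$. Replacing $g$ by $(1+t)g$ multiplies $1-\omega_i\Delta_i$ by $1-tp(v_i)+o(1)$. For small $|t|$ the vector $(1+t)g$ is therefore admissible, and
\[
\alpha\{\ell_{(1+t)g}(x)-\ell_g(x)\}\to\av{\frac{tp^2\chi_x}{1-tp}}=t\av{p^2\chi_x}+O(t^2).
\]
Put $x=R(f)$. Because $K$ is affine, $\sum_lf_l^2K(\mu_l)=K(x)$. Lemma~\ref{lem:upper} applied to $(1+t)g$ gives
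\[
f^\TT Nf\ge K(x)-\frac{K(x)+t^2}{1+t}-\{\ell_{(1+t)g}(x)-\ell_g(x)\}-o_P(1).
\]
Multiply by $\alpha$ and use~\eqref{eq:Gamma} and~\eqref{eq:Klimit}.
\end{proof}

\subsection{Tune the weights to the signal spectrum}\label{sct:tune}

\begin{proposition}\label{prop:oracle}
For each $\epsilon>0$ there is a deterministic sequence $k_n\in[0,\mu]$ with the following property. Let $\hat S$ and $\hat S'$ be symmetric matrices with $\|\hat S-S_{k_n}\|+\|\hat S'-S_\mu\|=o_P(1)$. Then whp every eigenbasis of $(\hat S-\hat S',I)$ in Case K, or of $(\hat S',\hat S)$ in Case U, contains a vector $f$ with $R(f)\ge\rho(\kappa)-\epsilon$.
\end{proposition}

\begin{proof}
If $\kappa<\rho_0$, fix $k_0\in(\kappa,\rho_0)$. Otherwise fix a positive $k_0\in(\rho_0-\epsilon,\rho_0)$. Let $\delta>0$ be small. For each $k\in[0,k_0]$, choose the parameters in~\eqref{eq:N} so that the smallest eigenvalue of $N$ has expectation $\delta$:
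\begin{itemize}
\item[] in Case K, take $\lambda=1$ and solve for $z$;
\item[] in Case U, take $z=0$ and solve for $\lambda\in(0,1)$.
\end{itemize}
The second choice is possible because the expectation is continuous and strictly decreasing in $\lambda$, is at least $1/L$ at $\lambda=0$, and is negative at $\lambda=1$. In both cases the solution is bounded and continuous in $k$. By the Poincar\'e inequality, the smallest eigenvalue has variance $O(1/n)$. Lemma~\ref{lem:resolvent} thus provides $g$, and hence $\mb=\mb(k)\ge0$, as continuous functions of $k$.

If $\mb(k_0)\ge k_0$, let $k_n=k_0$. Otherwise the intermediate value theorem provides $k_n\in[0,k_0]$ with $\mb(k_n)=k_n$. It suffices to prove the claim along subsequences on which the same alternative always holds and all the scalar parameters converge. Let $\hat N=zI+\hat S'-\lambda\hat S$. Then $\|\hat N-N\|=o_P(1)$, and the eigenbasis in the statement diagonalizes the quadratic form of $\hat N$.

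\medskip\noindent\textbf{First alternative: $\mb(k_0)\ge k_0$.}
The $g_l$ are bounded above and below, and only one $\mu_l$ can exceed $\kappa$. Hence
\begin{equation}\label{eq:mbar}
\mb\le\kappa+o(1),
\end{equation}
and this alternative can persist only if $\kappa\ge\rho_0$. Whp $\hat N\succ0$, so $\hat N^{-1}$ is a positive combination of the matrices $ff^\TT$ with $f$ in the eigenbasis. One of these vectors satisfies
\[
R(f)\ge\frac{\tr(C\hat N^{-1})}{\tr\hat N^{-1}}=\mb+o_P(1)\ge k_0-o_P(1),
\]
and $k_0>\rho_0-\epsilon=\rho(\kappa)-\epsilon$.

\medskip\noindent\textbf{Second alternative: $\mb(k_n)=k_n$.}
Now~\eqref{eq:matched} holds by~\eqref{eq:dyson}, and the limit $k$ of $k_n$ satisfies $k\le\kappa$ by~\eqref{eq:mbar}. In Case U we have $z=0$, so~\eqref{eq:Klimit} gives $\av p=-\gamma$. In both cases, the first coordinate in~\eqref{eq:dyson} gives $K(\mu)\ge-o(1)$, so~\eqref{eq:Klimit} gives $\av{(\tau-1)p}\le\gamma$. By Lemma~\ref{lem:scalar}a), $b\ge b_*$. Since $b_*$ is continuous and positive for $k\in[0,k_0]$, we have $\alpha=1/(\lambda+b)\le L$. Since $g_l\ge1/L$, we also have $b\le1/\alpha\le L$.

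Let $f$ be the vector of the eigenbasis that minimizes $f^\TT\hat Nf/f^\TT f$ in Case K, or $f^\TT\hat Nf/f^\TT\hat Sf$ in Case U, scaled to unit norm. It minimizes this quotient over all nonzero vectors. The smallest eigenvalue of $\hat N$ is $\delta+o_P(1)$, and in Case U the eigenvalues of $\hat S$ lie in $[1/L,L]$ whp. Hence $f^\TT Nf\le L\delta$ whp. Lemma~\ref{lem:key} with $t=\sqrt\delta$ gives
\begin{equation}\label{eq:small}
\Gamma\{R(f)\}\le L\sqrt\delta\quad\text{whp}.
\end{equation}

Under the constraint of Lemma~\ref{lem:scalar}, $\Gamma(x)$ is a continuous function of $(k,b,x)$. By part b) of that lemma it is positive on the compact set
\[
\{(k,b,x):\ 0\le k\le k_0,\ \ b_*(k)\le b\le L,\ \ 0\le x\le\rho(k)-\epsilon\},
\]
which does not depend on $\delta$. Choose $\delta$ so that the bound in~\eqref{eq:small} is less than every value of $\Gamma$ on this set. Then whp $R(f)>\rho(k)-\epsilon\ge\rho(\kappa)-\epsilon$.
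\end{proof}

\subsection{Learn the weights from the data}\label{sct:adapt}

Condition on the split. Removing $V$ changes neither $c$ nor $\nu$, so Proposition~\ref{prop:oracle} applies to the samples in $T$. We first show that there are $A\in[0,L]$ and $B\in[1/L,L]$, which may depend on these samples, such that
\begin{equation}\label{eq:levels}
\max_{1\le i\le n}|\hat v_i-A-Bv_i|=o_P(1).
\end{equation}
In Case K this is concentration of Gaussian quadratic forms, with $A=\tr(C)/d$ and $B=1$. In Case U, let $H=n^{-1}\sum_{j\in T}y_jy_j^\TT$ and let $H_i$ omit the $i$th sample. Whp all these matrices have eigenvalues in $[1/L,L]$. Since $y_i$ is independent of $H_i$, the same concentration and a union bound give $\hat v_i=\tr\{(C+v_iI)H_i^{-1}\}/n+o_P(1)$ uniformly in $i$. The matrix $H_i^{-1}-H^{-1}$ has rank at most one and bounded norm, so~\eqref{eq:levels} holds with $A=\tr(CH^{-1})/n$ and $B=\tr(H^{-1})/n$, which lie in the stated ranges whp.

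Let $x$ and $x'$ be the grid points nearest to $B(k_n+\min_{j\in T}v_j)$ and $B(\mu+\min_{j\in T}v_j)$. By~\eqref{eq:levels}, the matrices $B\hat S_x$ and $B\hat S_{x'}$ satisfy the hypothesis of Proposition~\ref{prop:oracle}. Thus whp some candidate has $R(f)\ge\rho(\kappa)-\epsilon$.

There are at most $dq^4$ candidates, and they do not depend on the validation samples. For a unit candidate $f$ and $i\in V$, the variables $(f^\TT y_i)^2/\{R(f)+v_i\}$ are conditionally independent $\chi_1^2$ variables. Also, the empirical distribution of the noise levels in the random set $V$ converges to $\nu$ in probability. Bernstein's inequality, a union bound and~\eqref{eq:levels} now give, uniformly over unit candidates,
\[
\frac1{|V|}\sum_{i\in V}(f^\TT y_i)^2=R(f)+\av v+o_P(1),\qquad
\frac{\sum_{i\in V}\hat v_i(f^\TT y_i)^2}{\sum_{i\in V}(f^\TT y_i)^2}=A+B\left\{\av v+\frac{\Var_\nu(v)}{R(f)+\av v}\right\}+o_P(1).
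\]
In Case U we have $\Var_\nu(v)>0$. In both cases, therefore, Step~4 maximizes $R$ over the candidates up to an error $o_P(1)$. Since $\epsilon$ is arbitrary, Theorem~\ref{thm:upper} follows.\qed

\begin{remark}
The condition $\mu_2\le\kappa$ was used only in~\eqref{eq:mbar}. The guarantee on $R(\hat f)$ thus also holds when $o(d)$ of the eigenvalues exceed $\kappa$. In particular, $\rho(0)$ is guaranteed for all signals of rank $o(d)$.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}\label{sct:proof2}

The theorem follows from the next proposition with $k=\min(\kappa,\rho_0)$. Indeed, the prior is then supported on $\cP(\mu,\kappa)$, and $\max\{\rho(k),k\}=\rho(\kappa)$ by~\eqref{eq:cases}.

\begin{proposition}\label{prop:flat}
For each $k\in[0,\mu)$ and $\epsilon>0$, there are priors on pairs $(C,\Sigma)$ with $\mu_1=\mu$ and $\mu_2=\dots=\mu_d=k$ under which every sequence of estimators satisfies $R(\tilde f)<\max\{\rho(k),k\}+\epsilon$ whp.
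\end{proposition}

Sections~\ref{sct:prior}--\ref{sct:posterior} treat $k<\rho_0$, and Section~\ref{sct:sub} treats $k\ge\rho_0$.

\subsection{Construct a least favorable prior}\label{sct:prior}

Take $(\lambda,b)=(\lambda_*,b_*)$ from Section~\ref{sct:change}, and set $\alpha=1/(\lambda+b)$ and $z=(\gamma+\av{p_*})/\alpha$. Draw $u$ uniformly from the unit sphere and let
\begin{equation}\label{eq:prior}
\Sigma=I-(1-\lambda)uu^\TT,\qquad C=k\Sigma+(\mu-k)\lambda uu^\TT.
\end{equation}
The generalized eigenvalues are $\mu,k,\dots,k$. In Case K we have $\lambda=1$, so $\Sigma=I$ reveals nothing about $u$. In Case U we have $z=0$ by~\eqref{eq:star}. For a unit vector $f$,
\begin{equation}\label{eq:Rprior}
R(f)=k+(\mu-k)\frac{\lambda(f^\TT u)^2}{1-(1-\lambda)(f^\TT u)^2},
\end{equation}
which is an increasing Lipschitz function of $|f^\TT u|$.

Given $u$, the covariance of $y_i$ is $(k+v_i)[I+\{\lambda\tau(v_i)-1\}uu^\TT]$, and its determinant does not depend on $u$. The posterior density of $u$ is therefore proportional to
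\begin{equation}\label{eq:posterior}
\exp\Big(-\frac n{2\lambda}\,u^\TT N_yu\Big),\qquad N_y=zI+S_\mu-\lambda S_k,
\end{equation}
where $S_\mu$ and $S_k$ are formed from the observed samples. Let $N$ be the same matrix formed from the whitened samples $\Sigma^{-1/2}y_i$. Since either $\Sigma=I$ or $z=0$,
\begin{equation}\label{eq:congruent}
N_y=\Sigma^{1/2}N\Sigma^{1/2}.
\end{equation}

\subsection{Find the bottom of the spectrum}

Condition on $u$ and rotate it to the first coordinate axis, so that $N$ is as in~\eqref{eq:N}. For small $t\ne0$, let $g_1=1/t^2$ and $g_l=\alpha/\gamma$ for $l\ge2$. This vector is admissible because $b>0$, and it satisfies~\eqref{eq:matched} by the choice of $z$. By~\eqref{eq:star} and~\eqref{eq:Klimit}, $K(k)\to\gamma/\alpha$ and $K(\mu)\to0$. Lemma~\ref{lem:key} therefore gives, for $t$ of either sign and uniformly over unit $f$,
\begin{equation}\label{eq:twosided}
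\alpha f^\TT Nf\ge t\,\Gamma_*\{k+(\mu-k)(f^\TT u)^2\}-Lt^2-o_P(1).
\end{equation}
The function $\Gamma_*$ is affine, with $\Gamma_*(k)=\gamma-\av{p_*^2}>0$ and $\Gamma_*\{\rho(k)\}=0$. Three facts follow from~\eqref{eq:twosided}:
\begin{enumerate}
\item[a)] the smallest eigenvalue of $N$ is at least $-o_P(1)$, by letting $t\to0$;
\item[b)] the second smallest is at least $1/L$ whp, by taking $f\perp u$ and a small fixed $t>0$;
\item[c)] any unit $f$ with $f^\TT Nf\le o_P(1)$ has $k+(\mu-k)(f^\TT u)^2\to\rho(k)$ in probability, by using both signs of $t$.
\end{enumerate}

We claim that the smallest eigenvalue tends to zero in probability. If not, then by a) and concentration we would have $N\succeq(\delta/2)I$ whp along a subsequence, for some $\delta>0$. Apply Lemma~\ref{lem:resolvent}, and pass to a further subsequence on which the value of $\alpha$ that it provides converges to some $\tilde\alpha>0$. Its value of $\mb$ tends to $k$. With $w=\lambda-1/\tau$, we have $1-\tilde\alpha w>0$ on the support of $\nu$, and~\eqref{eq:dyson} yields
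\begin{equation}\label{eq:contra}
z=F(\tilde\alpha),\qquad z>\av{\frac{\tau w}{1-\tilde\alpha w}},\qquad\text{where}\quad F(a)=\frac\gamma a+\av{\frac w{1-aw}}.
\end{equation}
By~\eqref{eq:star}, both relations hold with equality when $\tilde\alpha$ is replaced by $\alpha$. Since $w/(1-aw)$ is nondecreasing in $a$, the strict inequality forces $\tilde\alpha<\alpha$. However, $|aw/(1-aw)|$ is also nondecreasing in $a$, so for $a\le\alpha$,
\[
a^2F'(a)=\av{\Big(\frac{aw}{1-aw}\Big)^2}-\gamma\le\av{p_*^2}-\gamma<0.
\]
Hence $F(\tilde\alpha)>F(\alpha)=z$, which contradicts~\eqref{eq:contra} and proves the claim.

Let $\xi_1\le\dots\le\xi_d$ be the eigenvalues of $N_y$, with orthonormal eigenvectors $e_1,\dots,e_d$. By~\eqref{eq:congruent} and $\lambda I\preceq\Sigma\preceq I$, we have $\xi_1=o_P(1)$ and $\xi_2-\xi_1\ge1/L$ whp. Applying c) to $\Sigma^{1/2}e_1/\|\Sigma^{1/2}e_1\|$ gives
\begin{equation}\label{eq:e1}
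R(e_1)\to\rho(k)\quad\text{in probability}.
\end{equation}
Since $\rho(k)>k$, \eqref{eq:Rprior} shows that $|e_1^\TT u|$ converges to a positive constant.

\subsection{Compare an arbitrary estimator with the bottom eigenvector}\label{sct:posterior}

Let $u_l=e_l^\TT u$, and write $\bE_y$ for expectation under the posterior~\eqref{eq:posterior}. The rotation field $u_1\partial_l-u_l\partial_1$ preserves the uniform measure on the sphere. Applying it to the product of $u_1u_l$ and the posterior density, then integrating, gives
\[
\frac n\lambda(\xi_l-\xi_1)\,\bE_y(u_1^2u_l^2)=\bE_y(u_1^2-u_l^2)\le1,\qquad l\ge2.
\]
Write a unit-norm estimator as $\tilde f=\sum_la_le_l$, conditioning on its internal randomness if it has any. The posterior is invariant under changing the sign of any $u_l$. On the event $\xi_2-\xi_1\ge1/L$, we therefore have
\[
\bE_y\Big\{u_1^2\Big(\sum_{l\ge2}a_lu_l\Big)^2\Big\}=\sum_{l\ge2}a_l^2\,\bE_y(u_1^2u_l^2)\le\frac Ln.
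\]
Because $|u_1|$ has a positive limit, $\sum_{l\ge2}a_lu_l=o_P(1)$, and so $|\tilde f^\TT u|\le|e_1^\TT u|+o_P(1)$. By~\eqref{eq:Rprior} and~\eqref{eq:e1}, $R(\tilde f)\le\rho(k)+o_P(1)$. This proves Proposition~\ref{prop:flat} for $k<\rho_0$.

\subsection{Add samples below the threshold}\label{sct:sub}

Now let $k\ge\rho_0$, so that $c\Psi(k,k)\le1$. Append $\lfloor c'd\rfloor$ independent samples from~\eqref{eq:model}, half with noise level $1$ and half with noise level $2$. Let $\Psi_{c'}$ and $\rho_{c'}$ refer to the enlarged dataset. The function $c'\mapsto(c+c')\Psi_{c'}(k,k)$ is continuous, is at most one at $c'=0$, and tends to infinity. Let $c_0'$ be the largest point at which it equals one.

For $c'>c_0'$, the case already proved applies to the enlarged dataset. Since $\Psi_{c_0'}(\cdot,k)$ is strictly decreasing, continuity gives $\rho_{c'}(k)\to k$ as $c'\downarrow c_0'$. Choose $c'$ with $\rho_{c'}(k)<k+\epsilon/2$. An estimator for the original data is an estimator for the enlarged data that ignores the added samples. Under the corresponding prior it therefore has $R(\tilde f)<k+\epsilon$ whp. This completes the proofs of Proposition~\ref{prop:flat} and Theorem~\ref{thm:lower}.\qed

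\section{Discussion and extensions}\label{sct:discussion}

This paper determined the best performance that can be guaranteed for the leading principal axis of high-dimensional heteroscedastic data, without assuming low rank, an eigengap or a model for the noise covariance. The results show that
\begin{itemize}
\item[a)] a flat signal spectrum below the leading eigenvalue is least favorable, and without a gap the worst level is exactly the phase transition $\rho_0$;
\item[b)] two sets of sample weights, learned from the data, suffice to attain the optimum;
\item[c)] variation of the noise level across samples can replace knowledge of the noise covariance, at the cost of the minimization in~\eqref{eq:PsiU}.
\end{itemize}

Several questions remain. The proofs use real Gaussian samples with noise levels bounded above and below, and we have not established universality. The theorems concern the leading axis only, and a joint treatment of several axes is a natural next step. In Case U they concern the axis $f_1$ that produces the scores; the loading vector $\Sigma f_1$ is a different target whose minimax accuracy we have not determined. Finally, our optimality is in the minimax sense. For a particular signal spectrum that is not flat, estimators that combine more than two weighted sample covariances may do better.

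\begin{thebibliography}{99}\small
\bibitem{by} Z. Bai, J. Yao, On sample eigenvalues in a generalized spiked population model, J. Multivariate Anal. 106 (2012) 167--177.
\bibitem{br} J.K. Behne, G. Reeves, Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity, AISTATS, 2022. arXiv:2106.11950.
\bibitem{bi} Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, V.D. Calhoun, From quadratic to linear sample complexity in multi-environment independent component analysis, 2026. arXiv:2611.06228.
\bibitem{dudeja} R. Dudeja, M. Bakhshizadeh, J. Ma, A. Maleki, Analysis of spectral methods for phase retrieval with random orthogonal matrices, IEEE Trans. Inform. Theory 66 (2020). arXiv:1903.02676.
\bibitem{glr} M. Gavish, W. Leeb, E. Romanov, Matrix denoising with partial noise statistics: Optimal singular value shrinkage of spiked F-matrices, Inf. Inference 12 (2023). arXiv:2211.00986.
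\bibitem{gordon} Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. 50 (1985) 265--289.
\bibitem{green} A.A. Green, M. Berman, P. Switzer, M.D. Craig, A transformation for ordering multispectral data in terms of image quality with implications for noise removal, IEEE Trans. Geosci. Remote Sens. 26 (1988) 65--74.
\bibitem{hln} W. Hachem, P. Loubaton, J. Najim, Deterministic equivalents for certain functionals of large random matrices, Ann. Appl. Probab. 17 (2007) 875--930.
\bibitem{hbf} D. Hong, L. Balzano, J.A. Fessler, Asymptotic performance of PCA for high-dimensional heteroscedastic data, J. Multivariate Anal. 167 (2018) 435--452.
\bibitem{hyfb} D. Hong, F. Yang, J.A. Fessler, L. Balzano, Optimally weighted PCA for high-dimensional heteroscedastic data, SIAM J. Math. Data Sci. 5 (2023). arXiv:1810.12862.
\bibitem{jo} I.M. Johnstone, A. Onatski, Testing in high-dimensional spiked models, Ann. Statist. 48 (2020) 1231--1254.
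\bibitem{lk} B. Landa, Y. Kluger, The Dyson equalizer: Adaptive noise stabilization for low-rank signal detection and recovery, 2023. arXiv:2306.11263.
\bibitem{landa} B. Landa, F. Strino, F. Parisi, R. Li, Y. Kluger, Blind noise equalization for large data matrices under general variance profiles, 2026. arXiv:2611.08784.
\bibitem{lp} O. Ledoit, S. P\'ech\'e, Eigenvectors of some large sample covariance matrix ensembles, Probab. Theory Related Fields 151 (2011) 233--264.
\bibitem{lr} W. Leeb, E. Romanov, Optimal spectral shrinkage and PCA with heteroscedastic noise, IEEE Trans. Inform. Theory 67 (2021). arXiv:1811.02201.
\bibitem{lehner} F. Lehner, Computing norms of free operators with matrix coefficients, Amer. J. Math. 121 (1999) 453--486.
\bibitem{ns} R.R. Nadakuditi, J.W. Silverstein, Fundamental limit of sample generalized eigenvalue based detection of signals in noise using relatively few signal-bearing and noise-only samples, IEEE J. Sel. Top. Signal Process. 4 (2010) 468--480.
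\bibitem{paul} D. Paul, Asymptotics of sample eigenstructure for a large dimensional spiked covariance model, Statist. Sinica 17 (2007) 1617--1642.
\bibitem{pc} D.-T. Pham, J.-F. Cardoso, Blind separation of instantaneous mixtures of nonstationary sources, IEEE Trans. Signal Process. 49 (2001) 1837--1848.
\bibitem{rw} M. Rei{\ss}, M. Wahl, Nonasymptotic upper bounds for the reconstruction error of PCA, Ann. Statist. 48 (2020) 1098--1123.
\bibitem{rigobon} R. Rigobon, Identification through heteroskedasticity, Rev. Econ. Stat. 85 (2003) 777--792.
\bibitem{toh} C. Thrampoulidis, S. Oymak, B. Hassibi, Regularized linear regression: A precise analysis of the estimation error, COLT, 2015.
\bibitem{zcw} A.R. Zhang, T.T. Cai, Y. Wu, Heteroskedastic PCA: Algorithm, optimality, and applications, Ann. Statist. 50 (2022) 53--80.
\bibitem{zm} Y. Zhang, M. Mondelli, Matrix denoising with doubly heteroscedastic noise: Fundamental limits and optimal spectral methods, NeurIPS, 2024. arXiv:2405.13912.
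\end{thebibliography}

\end{document}
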